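\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\DTE}{\mathrm{DTE}}
\newcommand{\TTE}{\mathrm{TTE}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{On the limits of estimating direct and total effects from a single experiment under network interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
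\maketitle

\begin{abstract}
Karwa and Airoldi (2018) observed that standard designs for the direct and for the total treatment effect work against each other, and asked for strategies that are optimal for many estimands at once. We show that such strategies need not exist, even for these two estimands and even if optimality is weakened to consistency. We assume neighborhood interference on a known graph and bounded, otherwise unrestricted, potential outcomes. Risk is worst-case mean squared error. We construct regular graphs on $n$ units on which each effect has a design giving the Horvitz-Thompson estimator risk $O(n^{-1/3})$, yet under every design, and for all estimators, the two risks sum to at least $1/7$. On these graphs the interference effect, which is the difference of the two, cannot be estimated consistently by any strategy. We then show that the example is extremal for linear estimators that give no positive weight to unexposed control units, a class that contains the Horvitz-Thompson, H\'ajek and difference-in-means estimators. On any graph, if such an estimator of the total effect has risk $r$ under some design, then one design estimates both effects with risk $O(n^{2/5}r^{6/5})$. For large $n$ and every $r$ between $8/n$ and $n^{-1/3}$, there is a graph on which no design and no estimators improve on this bound by more than a constant factor.
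\end{abstract}

\section{Introduction}
\label{sec:intro}

When the outcome of a unit depends on the treatment of its neighbors in a network, the average treatment effect splits into several estimands. The \emph{direct effect} compares a treated unit whose neighbors are untreated with the same unit when nobody is treated. The \emph{total effect} compares treating everybody with treating nobody. Their difference is an \emph{interference effect}, the part of the total effect that is due to the neighbors. An experimenter who wants this decomposition usually has one population and one experiment in which to obtain it.

\citet{ka2018} pointed out that the two estimands call for different designs. They proposed an independent set design for the direct effect and noted that it is of no use for the total effect. They also showed that cluster randomization, the usual choice for the total effect, can leave the direct effect without an unbiased estimator. In a footnote to their Section 2 they left open the problem of finding strategies that are simultaneously optimal for a large class of estimands.

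These observations concern particular designs, and one may hope that a better design reconciles the two goals at a modest cost. Positivity is no obstacle, since a Bernoulli trial gives unbiased estimators of both effects on every graph. If the graph consists of many copies of one component, we can devote half of the copies to each effect. This paper shows that in general the two goals cannot be reconciled, and quantifies the loss.

\paragraph{Related work} We use the randomization-based framework of \citet{hh2008} and \citet{as2017}. Designs for the total effect are studied by \citet{ukbk2013}, \citet{eku2017} and \citet{uy2023}, and designs for the direct effect by \citet{ka2018} and \citet{jpv2020}. \citet{kpdh2024} give a general design that is tailored to one prescribed contrast, and \citet{kar2026} analyze a separate independent set design for each of the two effects. Designs serving several estimands have been developed under partial interference or under models for the outcomes \citep{baird2018,viviano2020,cza2023,lhz2026}.

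The closest work is the minimax theory of \citet{khs2026} and \citet{ka2026}. Both bound the smallest worst-case risk, over all designs and estimators, of one estimand on a given graph, and we use their notion of risk. Our question is what the separate risks of two estimands imply about their risks under a common design. To our knowledge, no graph was known on which the direct and the total effect are separately but not jointly estimable, and no sharp general bound on the joint risk in terms of the separate risks was available. Several of our auxiliary results adapt arguments from these papers, and we say so where they appear.

\subsection{Summary of Results and Organization}

Section \ref{sec:overview} fixes the setting and states the theorems. All results assume a known interference graph and bounded outcomes. Proofs are collected in Appendix \ref{app:proofs}.

\emph{Incompatible estimands:} In Section \ref{sec:graph} we build a graph from a quadratic form over a finite field. Each effect can be estimated on it at a polynomial rate. However, a treatment assignment that fully exposes three treated units leaves at most two treated units unexposed. This yields a lower bound against all designs and all estimators.

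\emph{A common design:} In Section \ref{sec:design} we convert a linear strategy for the total effect into a design for both effects. If the weights of the original estimator on unexposed control units have the usual sign, the resulting guarantee matches the lower bound up to a constant. For other linear estimators we obtain a weaker guarantee.

\section{Overview of the main results: Incompatible estimands and the price of a common design}
\label{sec:overview}

Let $G$ be a simple undirected graph on $n$ units, with $m$ edges, degrees $d_i$ and maximum degree $\Delta$. Write $N_i$ for the neighbors of $i$ and $N_i^+=N_i\cup\{i\}$. Under an assignment $\bz\in\{0,1\}^n$, unit $i$ has the outcome $Y_i(z_i,\bz_{N_i})\in[-1,1]$. The table $\mathbb T$ of these potential outcomes is fixed and unknown, and we make no structural assumptions on it.

\paragraph{Estimands} Three potential outcomes of each unit are relevant:
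\[
y_i^F=Y_i(1,\one),\qquad y_i^D=Y_i(1,\zero),\qquad y_i^C=Y_i(0,\zero).
\]
Let $F(\bz)$, $D(\bz)$ and $C(\bz)$ be the sets of units that reveal them under $\bz$. These are the treated and fully exposed units, the treated and unexposed units, and the unexposed control units. For an isolated unit the first two conditions coincide. With a bar denoting the average over units,
\[
\DTE=\bar y^D-\bar y^C,\qquad \TTE=\bar y^F-\bar y^C,\qquad \gamma_2=\bar y^F-\bar y^D=\TTE-\DTE .
\]
The notation $\gamma_2$ for the interference effect is that of \citet{ka2018}.

\paragraph{Strategies and risk} A design $p$ is a distribution of the assignment $\bZ$, and it may depend on $G$. A strategy is a design together with an estimator. Estimators may use auxiliary randomness. Averaging over it, given $\bZ$ and the observed outcomes $Y_i^{obs}$, does not increase the mean squared error.

\begin{definition}[Separate and joint risk]
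The \emph{risk} of a strategy $(p,\hat\theta)$ for an estimand $\theta$ is $\sup_{\mathbb T}\E_p(\hat\theta-\theta)^2$. Let $R_\theta(p)$ be its infimum over all estimators, and let $R^*_\theta=\inf_pR_\theta(p)$. The \emph{joint risk} of $G$ is
\[
J(G)=\inf_p\,\bigl\{R_{\DTE}(p)+R_{\TTE}(p)\bigr\}.
\]
A sequence of strategies is \emph{consistent} if its risk tends to zero.
\end{definition}

Subtracting one estimator from the other shows that $R^*_{\gamma_2}\le 2J(G)$.

\paragraph{The two effects can be incompatible} Our main result is the following example.

\begin{theorem}[Incompatibility]
\label{thm:main}
For every prime $q\ge37$ there is a connected $(q^2-1)$-regular graph $G_q$ on $n=2q^3$ units with the following properties.
\begin{enumerate}
\item[(a)] Under some design, the Horvitz-Thompson estimator of $\DTE$ is unbiased and has risk at most $9/q$.
\item[(b)] Under some design, the Horvitz-Thompson estimator of $\TTE$ is unbiased and has risk at most $28/q$.
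\item[(c)] Every design $p$ satisfies $R_{\DTE}(p)+R_{\TTE}(p)\ge1/7$ and $R_{\gamma_2}(p)\ge 1/7$.
\end{enumerate}
\end{theorem}

On $G_q$, every design is therefore suboptimal by a factor of order at least $n^{1/3}$ for one of the two effects. The theorem also shows that the consistently estimable causal effects do not form a linear space: two terms of the identity $\TTE=\DTE+\gamma_2$ are estimable and the third is not.

The incompatibility persists, in a quantitative form, when the separate risks are much smaller.

\begin{theorem}[Lower bound at every rate]
\label{thm:lower}
There are absolute constants $c_0>0$ and $n_0$ for which the following hold.
\begin{enumerate}
\item[(a)] Let $n\ge n_0$ and $8/n\le r\le n^{-1/3}$. There is a graph on $n$ units on which each of $\DTE$ and $\TTE$ has an unbiased Horvitz-Thompson strategy of risk at most $r$, while $J(G)$ and $R^*_{\gamma_2}$ are at least $c_0\,n^{2/5}r^{6/5}$.
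\item[(b)] Let $G$ be the disjoint union of $M\ge1$ copies of $G_q$, and let $r=28/(Mq)$. Each of $\DTE$ and $\TTE$ has an unbiased Horvitz-Thompson strategy of risk at most $r$, while
\[
J(G)\ \ge\ \frac1{7M}\ \ge\ c_0\max\bigl\{\sqrt{\Delta+1}\;r,\ n^{1/2}r^{3/2}\bigr\}.
\]
\end{enumerate}
\end{theorem}

The graph in part (a) is $G_q$, for a suitable $q$, together with isolated units.

\paragraph{The examples are extremal for the classical estimators} For the converse we need one definition.

\begin{definition}[Sign-respecting estimators]
A linear estimator $\sum_iw_i(\bZ)Y_i^{obs}$ of $\TTE$ is \emph{sign-respecting} if $w_i(\bz)\le0$ whenever $i\in C(\bz)$.
\end{definition}

The Horvitz-Thompson, H\'ajek and difference-in-means estimators are sign-respecting under every design, with an empty average read as zero. Unbiasedness is not required.

\begin{theorem}[Upper bound]
\label{thm:upper}
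Let $G$ be any graph, and suppose that some design and some linear estimator of $\TTE$ have risk at most $r$.
\begin{enumerate}
\item[(a)] If the estimator is sign-respecting, then
\[
J(G)\le\min\bigl\{340\,n^{2/5}r^{6/5},\ \ 300\sqrt{\Delta+1}\;r\bigr\}.
\]
If in addition $G$ is regular, then $J(G)\le425\,n^{1/2}r^{3/2}$.
\item[(b)] Without the sign condition, $J(G)\le350\,n^{2/3}r^{4/3}$.
\end{enumerate}
\end{theorem}

By Theorem \ref{thm:lower}, each of the three bounds in part (a) is attained up to a constant. The two ends of the range of $r$ give the following.

\begin{corollary}
Consider a sequence of graphs with $n\to\infty$ on which a sign-respecting linear strategy for $\TTE$ has risk $r_n$.
\begin{enumerate}
\item If $r_n=o(n^{-1/3})$, then one design admits consistent estimators of both effects. The condition $r_n=O(n^{-1/3})$ is not sufficient.
\item If $r_n=O(1/n)$, then $J(G)=O(n^{-4/5})$. The exponent $4/5$ cannot be improved, even if $\DTE$ is also estimable with risk $O(1/n)$.
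\end{enumerate}
\end{corollary}

\begin{remark}
Every particular table that we construct in the proofs depends on $\bz_{N_i}$ only through the number of treated neighbors. All three theorems therefore remain true if risk is defined over the symmetric exposure model. We have not optimized the constants.
\end{remark}

\section{A graph on which the direct and the total effect are incompatible}
\label{sec:graph}

To estimate the total effect, we need a representative sample of fully exposed units and a representative sample of unexposed units. To estimate the direct effect as well, we must treat many of the unexposed units, and those that we treat must be pairwise non-adjacent. We will build a graph whose cliques are representative samples, and in which fully exposing one clique leaves exactly one other clique unexposed. The main work is to ensure that no other assignment does better.

\subsection{Construction of the graph}

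Let $q$ be an odd prime and let $Q(x)=x_2^2-x_1x_3$ on $\Fq^3$. The nonzero solutions of $Q(v)=0$ are the multiples of $(1,t,t^2)$, $t\in\Fq$, and of $(0,0,1)$. We call these the $q+1$ \emph{null directions}. An affine line in a null direction is a \emph{null line}, and there are $L=q^2(q+1)$ of them. Distinct points $x,y$ are \emph{aligned} if $Q(x-y)=0$, that is, if they lie on a null line.

\begin{lemma}
\label{lem:geometry}
The following hold.
\begin{enumerate}
\item[(i)] A nonzero linear form vanishes on at most two null directions.
\item[(ii)] A point outside a null line is aligned with at most one point of that line.
\item[(iii)] If $Q(x-y)\ne0$, then at least $q-1$ points are aligned with both $x$ and $y$.
\item[(iv)] If $y_1,y_2,y_3$ are distinct and no two are aligned, then at most two points $x$ satisfy $Q(x-y_1)=Q(x-y_2)=Q(x-y_3)=0$.
\end{enumerate}
\end{lemma}

These facts are classical. The geometry is an affine part of the generalized quadrangle $Q(4,q)$, and (iv) reflects its antiregularity \citep{pt2009}. We include the short proof.

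We now double the geometry by means of a signing, as in the $2$-lifts of \citet{bl2006}. Choose a sign $\sigma(x,\ell)\in\{\pm1\}$ for each null line $\ell$ and each $x\in\ell$.

\begin{definition}[The graph $G_q$]
The units are the pairs $i=(x,\epsilon)\in\Fq^3\times\{\pm1\}$. We say that $i$ lies \emph{over} $x$, and call $\bar\imath=(x,-\epsilon)$ its \emph{twin}. Over each null line $\ell$ there are two \emph{blocks},
\[
\{(x,\sigma(x,\ell)):x\in\ell\}\qquad\text{and}\qquad\{(x,-\sigma(x,\ell)):x\in\ell\}.
\]
If $K$ is one of them, $\bar K$ denotes the other. Two units are adjacent if they lie in a common block.
\end{definition}

Two consequences of the definition will be used repeatedly.
\begin{enumerate}
\item[(N1)] If $i$ lies over $x$, then $N_i^+$ consists of exactly one unit over each point $y$ with $Q(x-y)=0$. The other units over these points form $N_{\bar\imath}^+$.
\item[(N2)] If $i$ lies in a block $K$ over $\ell$, then the units of $N_i^+$ over $\ell$ are exactly those of $K$.
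\end{enumerate}
In particular, the graph is regular of degree $(q+1)(q-1)$.

\begin{proposition}[Choice of signs]
\label{prop:signs}
For $q\ge37$ the signs can be chosen so that both of the following hold.
\begin{enumerate}
\item[(S1)] Any two units over points $x,y$ with $Q(x-y)\ne0$ have a common neighbor.
\item[(S2)] If $K$ is a uniformly random block, then $\E\bigl(q^{-1}\sum_{i\in K}f_i-\bar f\bigr)^2\le7/q$ for every $f\in[-1,1]^n$.
\end{enumerate}
\end{proposition}

From now on $G_q$ denotes the graph given by such signs.

\subsection{Estimating each effect separately}

For the direct effect a sparse Bernoulli trial is enough. The rate in the next proposition is known for other designs \citep{kpdh2024}.

\begin{proposition}
\label{prop:bernoulli}
On a $d$-regular graph with $d\ge1$, under the Bernoulli design with treatment probability $1/(d+1)$, the Horvitz-Thompson estimator of $\DTE$ is unbiased and has risk at most $18(d+1)/n$.
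\end{proposition}

For the total effect we use the \emph{block design}: draw a block $K$ uniformly at random, and treat the units of $K$ and all their neighbors.

\begin{proposition}
\label{prop:block}
Under the block design on $G_q$ we have $F(\bZ)=K$ and $C(\bZ)=\bar K$. The Horvitz-Thompson estimator of $\TTE$ equals the mean outcome in $K$ minus the mean outcome in $\bar K$. It is unbiased and has risk at most $28/q$.
\end{proposition}

\begin{remark}
By (S1), all but an $O(1/q)$ fraction of the pairs of units are within distance two. The bound of \citet{kpdh2024} for the total effect, which is the largest eigenvalue of the two-hop graph divided by $n$, is therefore of constant order on $G_q$. The block design relies on the exceptional pairs.
\end{remark}

\subsection{No design serves both effects}

The key property of $G_q$ concerns single assignments.

\begin{proposition}
\label{prop:dichotomy}
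On $G_q$, every assignment $\bz$ satisfies $|F(\bz)|\le2$ or $|D(\bz)|\le2$.
\end{proposition}

A standard Bayes argument turns this into a bound on risk. General lower bounds in terms of the potential outcomes that can be revealed together are given by \citet{khs2026} and \citet{ka2026}. We need the following version.

\begin{proposition}
\label{prop:bayes}
Let $G$ be a graph on $n$ units, $M$ of whose components are copies of $G_q$. For every design $p$, both $R_{\DTE}(p)+R_{\TTE}(p)$ and $R_{\gamma_2}(p)$ are at least $M(2q^3)^2/(7n^2)$.
\end{proposition}

\begin{remark}[Constant effects]
The incompatibility on $G_q$ does not depend on heterogeneous effects. Suppose that $Y_i=\alpha_i+g(z_i,e_i)$, where $e_i$ is the number of treated neighbors and the unknown function $g$ is common to all units. Draw the $\alpha_i$ uniformly from $[-\frac12,\frac12]$, and draw $g(1,0)$ and $g(1,q^2-1)$ uniformly from $\{0,\frac12\}$, all independently. Set $g=0$ elsewhere, so that the two random values of $g$ are $\DTE$ and $\TTE$. By Proposition \ref{prop:dichotomy}, one of them enters at most two observed outcomes. With probability at least $1/4$ all those outcomes lie in $[0,\frac12]$, and then its posterior variance is $1/16$. So in this model too, the two risks sum to at least $1/64$ under every design.
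\end{remark}

\section{A design for estimating both effects}
\label{sec:design}

Let $G$ be any graph, and let $(p,\sum_iw_i(\bZ)Y_i^{obs})$ be a strategy for $\TTE$ with risk at most $r$. Put $V=n^2r$ and define random vectors $a$ and $b$ by
\[
a_i=n\,w_i(\bZ)\,I(i\in F(\bZ)),\qquad b_i=-n\,w_i(\bZ)\,I(i\in C(\bZ)).
\]
A sign-respecting estimator has $b\ge0$. Applying the risk bound to the table with $y^F=f$, $y^C=g$ and all other potential outcomes zero gives
\begin{equation}
\label{eq:V}
\E\bigl[(a-\one)\cdot f-(b-\one)\cdot g\bigr]^2\le V\qquad\text{for all }f,g\in[-1,1]^n .
\end{equation}

We will treat a random independent subset of the unexposed control units. The idea of reversing a few treatments in a design for the total effect is the hole punching of \citet{eku2017}. The difficulty is that $p$ is arbitrary, so the units in $C(\bZ)$ may be densely connected, as they are in the block design.

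\subsection{Two preliminary bounds}

A small risk for the total effect forces the graph to be sparse.

\begin{lemma}
\label{lem:sparse}
On every graph, $n^2R^*_{\TTE}\ge\max\{n+m,\ (\Delta+1)^2\}$.
\end{lemma}

For $u\in\mathbb R^n$, define the \emph{overlap}
\[
\mathcal O(u)=\sum_i\sum_{j\in N_i^+}|u_i|\,|u_j| .
\]
It bounds the cost of moving the weights $u$ onto an independent set.

\begin{lemma}[Thinning]
\label{lem:thin}
For every $u\in\mathbb R^n$ there is a random vector $c$, supported on an independent subset of the support of $u$, such that $\E c=u$, $\E\|c\|_2^2\le4\,\mathcal O(u)$, and $\Var(c\cdot g)\le6\,\mathcal O(u)$ for all $g\in[-1,1]^n$.
\end{lemma}

Both lemmas are variants of known arguments. Lower bounds in terms of degrees appear in \citet{khs2026} and \citet{ka2026}. Thinning by ordered random proposals goes back to \citet{luby1986} and is used for network experiments by \citet{kpdh2024} and \citet{ka2026}. Lemma \ref{lem:thin} is a weighted form of it.

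\subsection{The design and its risk}

Fix $t\ge1$. Let $W=\{i:d_i+1\le t\}$, and let $s=n-|W|$. We give up the control outcomes of the $s$ units of high degree, trading bias for variance as in \citet{khs2026}.

\begin{enumerate}
\item Draw a provisional assignment $\bZ$ from $p$. Compute $a$ and $b$, and put $\tilde b_i=b_i\,I(i\in W)$.
\item Draw $c$ from Lemma \ref{lem:thin} with $u=\tilde b$. Its support $\mathcal I$ is an independent subset of $C(\bZ)$.
\item Draw independent uniform signs $\xi_i$. Obtain $\bZ'$ from $\bZ$ by also treating every $i\in\mathcal I$ with $\xi_i=1$. Run the experiment with $\bZ'$.
\end{enumerate}

No treatment is withdrawn, so $F(\bZ)\subseteq F(\bZ')$. A unit of $\mathcal I$ has no treated neighbor under $\bZ'$, so it reveals $y_i^D$ if $\xi_i=1$ and $y_i^C$ otherwise. The estimators are
\[
\widehat{\DTE}=\frac1n\sum_i2\xi_ic_i\,Y_i^{obs},\qquad
\widehat{\TTE}=\frac1n\sum_i\bigl(a_i-(1-\xi_i)c_i\bigr)Y_i^{obs}.
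\]

\begin{proposition}
\label{prop:risk}
The risks of $\widehat{\DTE}$ and $\widehat{\TTE}$ sum to at most $\bigl(10V+10s^2+50\,\E\,\mathcal O(\tilde b)\bigr)/n^2$.
\end{proposition}

It remains to bound the expected overlap. Counting neighbors loses a factor $t$. The next proposition shows that nonnegative weights satisfying \eqref{eq:V} lose only $\sqrt t$, and this gives the sharp exponents.

\begin{proposition}
\label{prop:overlap}
We always have $\E\,\mathcal O(\tilde b)\le(4+2t)V$. If $b\ge0$, then $\E\,\mathcal O(\tilde b)\le(4+\sqrt{3t}\,)V$.
\end{proposition}

Theorem \ref{thm:upper} follows by balancing $\sqrt t\,V$ against $s^2$, which is at most $(2V/t)^2$ by Lemma \ref{lem:sparse}.

\section{Discussion}

The conflict between the direct and the total effect that \citet{ka2018} found in particular designs can be a property of the graph itself. On $G_q$ the experimenter can learn either effect, but must choose which one before assigning treatment. For the classical estimators, this can happen only if the risk for the total effect is at least of order $n^{-1/3}$, and we have determined the worst-case cost of a common design below that threshold.

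Our lower bounds hold for all estimators, but the matching upper bound starts from a sign-respecting linear estimator of the total effect. For general linear estimators, such as regression estimators with weights of both signs, we have shown only that the threshold lies between $n^{-1/2}$ and $n^{-1/3}$. We do not know whether signed weights allow a more extreme example. Also, $G_q$ is highly structured, and we make no claim that social networks resemble it. The example shows that any general guarantee of simultaneous optimality must restrict the graph or the potential outcomes.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:geometry}}
\begin{proof}
Any three null directions are linearly independent, by the Vandermonde determinant (of order two if one of them is $(0,0,1)$). This gives (i).

For (ii), suppose that $u\notin\ell$ is aligned with distinct $x,y\in\ell$. Then $u-x$, $x-y$ and $y-u$ lie in three different null directions and sum to zero, which is impossible.

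For (iii), write $Q(u+v)=Q(u)+\langle u,v\rangle+Q(v)$, where $\langle u,v\rangle=2u_2v_2-u_1v_3-u_3v_1$. This form is nondegenerate because $q$ is odd. Let $u=y-x$. By (i), at least $q-1$ null directions $v$ have $\langle u,v\rangle\ne0$. For each of them, $Q(u-tv)=Q(u)-t\langle u,v\rangle$ vanishes at some $t\ne0$. The resulting points $x+tv$ are distinct and aligned with $x$. They differ from $y$, and so are aligned with $y$ too.

For (iv), note that for any point $u$, the function $Q(\,\cdot-u)$ has at most two zeros on a line that is not null, since it restricts to a polynomial of degree two. Suppose that three distinct points $x$ solve the equations. A line through $y_1$ and $y_2$ is not null, so by the observation it does not contain $y_3$. Subtracting the equations gives
\[
\langle x,\,y_k-y_1\rangle=Q(y_k)-Q(y_1),\qquad k=2,3 .
\]
These two equations are independent, so they define a line $\ell$, which contains the three solutions. By the observation, $\ell$ is null. By (ii), each $y_k$ lies on $\ell$. Then the $y_k$ are aligned, a contradiction.
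\end{proof}

\subsection{Proof of Proposition \ref{prop:signs}}
\begin{proof}
Choose the signs independently and uniformly.

\emph{Property (S1).} Fix $x,y$ with $Q(x-y)\ne0$, and $q-1$ points $u$ aligned with both. Write $xu$ and $uy$ for the null lines joining them. Starting at $(x,\epsilon)$, moving to its neighbor over $u$, and then to that unit's neighbor over $y$, we reach $(y,\epsilon\tau_u)$, where
\[
\tau_u=\sigma(x,xu)\,\sigma(u,xu)\,\sigma(u,uy)\,\sigma(y,uy).
\]
The lines $xu$ and $uy$ differ, so $\sigma(u,xu)$ occurs exactly once in $\tau_u$. It occurs in no other $\tau_{u'}$. Hence the $\tau_u$ are independent uniform signs. Unless they are all equal, which has probability $2^{2-q}$, every unit over $x$ has a common neighbor with every unit over $y$. There are fewer than $q^6/2$ pairs, so (S1) fails with probability at most $q^62^{1-q}$. This is less than $0.04$ for $q\ge37$.

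\emph{Property (S2).} Write $f(x,\epsilon)=g(x)+\epsilon h(x)$, so that $|g|,|h|\le1$ and $\bar f=\bar g$. Put $X_\ell(h)=\sum_{x\in\ell}\sigma(x,\ell)h(x)$. The means of $f$ on the two blocks over $\ell$ are $q^{-1}\sum_{x\in\ell}g(x)\pm q^{-1}X_\ell(h)$. The expectation in (S2) therefore equals
\begin{equation}
\label{eq:split}
\frac1L\sum_\ell\Bigl(\frac1q\sum_{x\in\ell}g(x)-\bar g\Bigr)^2+\frac1{Lq^2}\sum_\ell X_\ell(h)^2 .
\end{equation}

Expand $g=\sum_k\hat g(k)\chi_k$ in the characters $\chi_k(x)=\exp(2\pi\mathrm i\,k\cdot x/q)$. The mean of $g$ on the line $x+\Fq v$ is $\sum_{k\cdot v=0}\hat g(k)\chi_k(x)$. Average over a uniform point $x$ and a uniform null direction $v$. By Parseval's identity and Lemma \ref{lem:geometry}(i), the first term of \eqref{eq:split} is
\[
\sum_{k\ne0}|\hat g(k)|^2\,\mathbb P(k\cdot v=0)\le\frac2{q+1}.
\]

The second term is convex in $h$, so it suffices to bound it for the $2^{q^3}\le2^L$ functions with values in $\{\pm1\}$. For each of these, the $X_\ell$ are independent sums of $q$ uniform signs. If $\zeta$ is an independent standard normal variable, then
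\[
\E e^{X_\ell^2/(4q)}=\E e^{\zeta X_\ell/\sqrt{2q}}\le\E e^{\zeta^2/4}=\sqrt2 .
\]
By Markov's inequality and a union bound, the probability that $\sum_\ell X_\ell(h)^2>5qL$ for some $h$ is at most $2^{3L/2}e^{-5L/4}\le e^{-L/5}$. Outside this event, \eqref{eq:split} is at most $7/q$ for all $f$.

The two failure probabilities sum to less than one.
\end{proof}

\subsection{Proof of Proposition \ref{prop:bernoulli}}
\begin{proof}
Let $\rho=1/(d+1)$. Let $S_i$ and $T_i$ be the indicators of $i\in D(\bZ)$ and of $i\in C(\bZ)$, each divided by its expectation. The estimator is $n^{-1}\sum_i(S_iy_i^D-T_iy_i^C)$, which is unbiased. We use $(1-\rho)^{-d}\le e$ and $(1-\rho)^{-d-1}\le4$.

We have $\Var S_i\le e(d+1)$, and $\Cov(S_i,S_j)=-1$ for adjacent units. For distinct non-adjacent units with $k_{ij}$ common neighbors, convexity gives
\[
0\le\Cov(S_i,S_j)=(1-\rho)^{-k_{ij}}-1\le(e-1)k_{ij}/d .
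\]
Since $\sum_{j\ne i}k_{ij}\le d(d-1)$, we get $\sum_j|\Cov(S_i,S_j)|\le2ed+1\le6(d+1)$.

Similarly, with $k_{ij}^+=|N_i^+\cap N_j^+|$, we have $0\le\Cov(T_i,T_j)=(1-\rho)^{-k_{ij}^+}-1\le3k_{ij}^+/(d+1)$ for all $i,j$. Since $\sum_jk_{ij}^+=(d+1)^2$, we get $\sum_j|\Cov(T_i,T_j)|\le3(d+1)$. The variance of the estimator is thus at most $2(6+3)(d+1)/n$.
\end{proof}

\subsection{Proof of Propositions \ref{prop:block} and \ref{prop:dichotomy}}

Both proofs use the following lemma.

\begin{lemma}
\label{lem:twin}
On $G_q$, if $i\in F(\bz)$ and $j\in D(\bz)\cup C(\bz)$, then $j\in N_{\bar\imath}^+$.
\end{lemma}
\begin{proof}
All units of $N_i^+$ are treated, so $j$ has no neighbor in $N_i^+$. Let $i$ and $j$ lie over $x$ and $y$. By (S1), $Q(x-y)=0$. By (N1), $j$ lies in $N_i^+$ or in $N_{\bar\imath}^+$. The first case is excluded, because every unit of $N_i^+$ has a neighbor in $N_i^+$.
\end{proof}

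\begin{proof}[Proof of Proposition \ref{prop:block}]
Let $K$ lie over $\ell$. By construction $K\subseteq F(\bZ)$.

We claim that $N_i^+\cap N_j^+=\emptyset$ for all $i\in K$ and $j\in\bar K$. If $j=\bar\imath$, this is (N1). Otherwise $i$ and $j$ lie over distinct points of $\ell$. By Lemma \ref{lem:geometry}(ii), a unit of $N_i^+\cap N_j^+$ would lie over $\ell$. By (N2) it would belong to both $K$ and $\bar K$, which is impossible. The claim gives $\bar K\subseteq C(\bZ)$.

By Lemma \ref{lem:geometry}(ii) and (N2), we also have $\bigcap_{k\in\bar K}N_k^+=\bar K$. If $j\in C(\bZ)$, then Lemma \ref{lem:twin} places $j$ in this intersection, so $j\in\bar K$. If $i\in F(\bZ)$, then the same lemma gives $\bar K\subseteq N_{\bar\imath}^+$. So $\bar\imath$ lies in the intersection, and $i\in K$.

Each unit lies in $q+1$ of the $2L$ blocks, so both of its propensity scores equal $1/(2q^2)=q/n$. The Horvitz-Thompson estimator is therefore unbiased and equals the difference of the two block means. Both $K$ and $\bar K$ are uniformly distributed, so by (S2) its risk is at most $(2\sqrt{7/q}\,)^2=28/q$.
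\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dichotomy}]
Suppose that $F=F(\bz)$ and $D=D(\bz)$ both contain at least three units. By Lemma \ref{lem:twin},
\begin{equation}
\label{eq:contain}
D\subseteq N_{\bar\imath}^+\qquad\text{for every }i\in F.
\end{equation}
By (N1), this has three consequences. The units of $D$ lie over distinct points. The units of $F$ lie over distinct points, since twins have disjoint closed neighborhoods. Finally, $Q(x-y)=0$ whenever a unit of $F$ lies over $x$ and a unit of $D$ lies over $y$.

By Lemma \ref{lem:geometry}(iv), some two units $j,j'\in D$ must then lie over aligned points. Let $\ell$ be the null line through these points, and take any $i\in F$. By Lemma \ref{lem:geometry}(ii), $i$ lies over a point of $\ell$, so $\bar\imath$ belongs to a block $K$ over $\ell$. By \eqref{eq:contain} and (N2), both $j$ and $j'$ belong to $K$. They are thus adjacent and both treated, which contradicts $j\in D$.
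\end{proof}

\subsection{Proof of Proposition \ref{prop:bayes}}
\begin{proof}
Let $\nu=2q^3$. Let $\Theta$ be uniform on $[-1,1]$, and given $\Theta$, let $X_1,\dots,X_\nu$ be independent signs with mean $\Theta$. Then $\E(\Theta\mid X_1,X_2)=(X_1+X_2)/4$, which has second moment $1/6$. Hence $\E\Var(\Theta\mid X_1,X_2)=\frac13-\frac16=\frac16$, and
\begin{equation}
\label{eq:two}
\E\Var\Bigl(\sum_{i=1}^\nu X_i\Bigm|X_1,X_2\Bigr)=\frac{(\nu-2)^2}6+(\nu-2)\,\E(1-\Theta^2)=\frac{\nu^2-4}6\ge\frac{\nu^2}7 .
\end{equation}
By exchangeability, the same lower bound holds given any fixed set of at most two coordinates.

We put a prior on the table. On each of the $M$ copies of $G_q$, let $y^F$ and $y^D$ be distributed as $(X_1,\dots,X_\nu)$, with all $2M$ vectors independent. Set all other potential outcomes to zero. The assignment is independent of the table. Given $\bZ=\bz$, the data consist of a fixed set of coordinates of each vector, so the vectors are independent under the posterior.

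For the $k$th copy, let $v_k^F(\bz)$ and $v_k^D(\bz)$ be the expected posterior variances of the sums of its two vectors. By Proposition \ref{prop:dichotomy} and \eqref{eq:two}, $v_k^F(\bz)+v_k^D(\bz)\ge\nu^2/7$ for every $\bz$. The Bayes risks of $\TTE$ and $\DTE$ are $n^{-2}\sum_k\E v_k^F(\bZ)$ and $n^{-2}\sum_k\E v_k^D(\bZ)$. The Bayes risk of $\gamma_2$ is their sum, which is at least $M\nu^2/(7n^2)$. The risk of any estimator is at least the Bayes risk.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:lower}}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (a) is Proposition \ref{prop:bernoulli} with $d+1=q^2$ and $n=2q^3$. Part (b) is Proposition \ref{prop:block}, and part (c) is Proposition \ref{prop:bayes} with $M=1$. For connectedness, take any points $x,y$. Since $2q^2<q^3$, some point $u$ has $Q(u-x)\ne0$ and $Q(u-y)\ne0$. By (S1), a unit over $u$ is joined by paths to all units over $x$ and $y$.
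\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) Let $\lambda=(n^2r/224)^{1/5}$. Since $r\ge8/n$, we have $\lambda\ge74$ for $n\ge n_0$. By Bertrand's postulate there is a prime $q$ with $\lambda/2\le q\le\lambda$. Since $r\le n^{-1/3}$, we have $2q^3\le2n/224^{3/5}<n$. Let $G$ consist of $G_q$ and $n-2q^3$ isolated units.

For either effect, use the design of Theorem \ref{thm:main} on $G_q$, and treat the isolated units independently with probability $1/2$. An isolated unit contributes at most $4/n^2$ to the variance of the Horvitz-Thompson estimator. The risk is therefore at most
\[
\frac{(2q^3)^2}{n^2}\cdot\frac{28}q+\frac4n=\frac{112\,q^5}{n^2}+\frac4n\le r .
\]
By Proposition \ref{prop:bayes}, $J(G)$ and $R^*_{\gamma_2}$ are at least $4q^6/(7n^2)\ge\lambda^6/(112\,n^2)$. This is a constant multiple of $n^{2/5}r^{6/5}$.

(b) Running a design of Theorem \ref{thm:main} independently on the $M$ copies gives risk at most $28/(Mq)$. Proposition \ref{prop:bayes} with $n=2Mq^3$ gives $J(G)\ge1/(7M)$. Finally, $\sqrt{\Delta+1}\,r=28/M$ and $n^{1/2}r^{3/2}=\sqrt2\cdot28^{3/2}/M$.
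\end{proof}

\subsection{Proof of Lemma \ref{lem:sparse}}
\begin{proof}
We partition the units greedily. At step $k$, choose among all $n$ units a unit $v_k$ whose closed neighborhood contains the most remaining units. Let $A_k$ be the set of these remaining units, and remove it. Stop when no unit remains.

We have $|A_1|=\Delta+1$. At the start of step $k$, each unit of $A_k$ has at most $|A_k|-1$ remaining neighbors. Counting each edge at the first step that removes one of its ends gives $m\le\sum_k|A_k|(|A_k|-1)$. Hence $\sum_k|A_k|^2\ge\max\{n+m,(\Delta+1)^2\}$.

Let $\eta_k,\eta_k'$ be independent uniform signs. Put $y_i^F=\eta_k$ and $y_i^C=\eta_k'$ for $i\in A_k$, and set all other potential outcomes to zero. Then $n\,\TTE=\sum_k|A_k|(\eta_k-\eta_k')$. Every $i\in A_k$ has $v_k\in N_i^+$. So $\eta_k'$ is unobserved if $v_k$ is treated, and $\eta_k$ is unobserved if it is not. Under every assignment, the posterior variance of $n\,\TTE$ is at least $\sum_k|A_k|^2$.
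\end{proof}

\subsection{Proof of Lemma \ref{lem:thin}}
\begin{proof}
Put $c_i=0$ outside the support of $u$, and let all indices below range over the support. Let
\[
B_i=\sum_{j\in N_i^+}|u_j|,\qquad \rho_i=\frac{|u_i|}{2B_i},\qquad\text{so that}\quad\mathcal O(u)=\sum_i|u_i|B_i .
\]
Order the units so that $B_i$ is nonincreasing, and let $P_i$ be the set of neighbors of $i$ that precede it. Then
\begin{equation}
\label{eq:half}
\sum_{j\in P_i}\rho_j\le\sum_{j\in P_i}\frac{|u_j|}{2B_i}\le\frac12 .
\end{equation}

Propose each unit $i$ independently with probability $\rho_i$. Select $i$ if it is proposed and no unit of $P_i$ is proposed. The selected units form an independent set. By \eqref{eq:half}, the selection probability $\pi_i=\rho_i\prod_{j\in P_i}(1-\rho_j)$ is at least $\rho_i/2$. Put $c_i=u_i/\pi_i$ if $i$ is selected, and $c_i=0$ otherwise. Then $\E c_i=u_i$ and $\E c_i^2=u_i^2/\pi_i\le4|u_i|B_i$, which proves the first two claims.

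For adjacent units, $\Cov(c_i,c_k)=-u_iu_k$. The absolute values of these terms sum to at most $\mathcal O(u)$. For distinct non-adjacent units, \eqref{eq:half} gives
\[
|\Cov(c_i,c_k)|=|u_iu_k|\Bigl(\prod_{j\in P_i\cap P_k}\frac1{1-\rho_j}-1\Bigr)\le2|u_iu_k|\sum_{j\in P_i\cap P_k}\rho_j .
\]
These terms sum to at most $2\sum_j\rho_jB_j^2=\mathcal O(u)$. Including the diagonal, we obtain $\Var(c\cdot g)\le\sum_{i,k}|\Cov(c_i,c_k)|\le6\,\mathcal O(u)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:risk}}
\begin{proof}
We have $(\tilde b-\one)\cdot g=\sum_{i\in W}(b_i-1)g_i-\sum_{i\notin W}g_i$. Applying \eqref{eq:V} with $g$ set to zero outside $W$ gives
\begin{equation}
\label{eq:Vs}
\E\bigl[(a-\one)\cdot f-(\tilde b-\one)\cdot g\bigr]^2\le2V+2s^2\qquad\text{for all }f,g\in[-1,1]^n .
\end{equation}
Let $\delta=y^D-y^C\in[-2,2]^n$. Substituting the observed outcomes into the estimators gives
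\begin{align*}
n(\widehat{\DTE}-\DTE)&=(\tilde b-\one)\cdot\delta+(c-\tilde b)\cdot\delta+\sum_i\xi_ic_i(y_i^D+y_i^C),\\
n(\widehat{\TTE}-\TTE)&=\bigl[(a-\one)\cdot y^F-(\tilde b-\one)\cdot y^C\bigr]-(c-\tilde b)\cdot y^C+\sum_i\xi_ic_iy_i^C .
\end{align*}
In each line the first term is a function of $\bZ$, the second has mean zero given $\bZ$, and the third has mean zero given $(\bZ,c)$. The three terms are thus orthogonal. By \eqref{eq:Vs} and Lemma \ref{lem:thin}, for every table,
\begin{align*}
n^2\,\E(\widehat{\DTE}-\DTE)^2&\le4(2V+2s^2)+(24+16)\,\E\,\mathcal O(\tilde b),\\
n^2\,\E(\widehat{\TTE}-\TTE)^2&\le(2V+2s^2)+(6+4)\,\E\,\mathcal O(\tilde b).
\end{align*}
Adding the two bounds gives the result.
\end{proof}

\subsection{Proof of Proposition \ref{prop:overlap}}
\begin{proof}
All vectors in this proof are indexed by $W$. Let $H$ be the symmetric matrix with entries $H_{ij}=I(j\in N_i^+)$, and let $h_i$ be its row sums. Then $1\le h_i\le\min\{t,\Delta+1\}$. By Lemma \ref{lem:sparse},
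\[
\sum_ih_i\le n+2m\le2V\qquad\text{and}\qquad\Delta+1\le\sqrt V .
\]
Let $x_i=b_i-1$. By \eqref{eq:V} with $f=0$,
\begin{equation}
\label{eq:x}
\E(x\cdot g)^2\le V\qquad\text{for every fixed }g\in[-1,1]^W .
\end{equation}

Averaging \eqref{eq:x} over uniform sign vectors $g$ gives $\E\|x\|_2^2\le V$. Since $|b_ib_j|\le(b_i^2+b_j^2)/2$ and $b_i^2\le2+2x_i^2$,
\[
\E\,\mathcal O(\tilde b)\le\sum_ih_i\,\E b_i^2\le4V+2tV .
\]

Now suppose that $b\ge0$. The absolute values in the overlap can then be dropped, and
\[
\mathcal O(\tilde b)=(\one+x)^\top H(\one+x)=\sum_ih_i+2\,h\cdot x+x^\top Hx .
\]
The first term is at most $2V$. By \eqref{eq:x}, the expectation of the second is at most $2(\Delta+1)\sqrt V\le2V$.

For the third term we prove directly a special case of Grothendieck's inequality \citep[see][]{pisier2012}. Let $\eta$ be a vector of independent uniform signs, independent of $x$. Put $S_j=\sum_iH_{ij}\eta_i$ and $\kappa_j=\E|S_j|$. Since $\E S_j^2=h_j$ and $\E S_j^4\le3h_j^2$, H\"older's inequality gives $\kappa_j\ge(\E S_j^2)^{3/2}/(\E S_j^4)^{1/2}\ge\sqrt{h_j/3}$. With $\sgn(0)=0$, define
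\[
g_j(\eta)=\frac{h_j}{\kappa_j\sqrt{3t}}\,\sgn(S_j)\in[-1,1].
\]
By symmetry among the $h_j$ terms of $S_j$, we have $\E[\eta_i\sgn(S_j)]=H_{ij}\kappa_j/h_j$. Hence $H_{ij}=\sqrt{3t}\;\E[\eta_i\,g_j(\eta)]$. Conditioning on $\eta$, and using the Cauchy-Schwarz inequality and \eqref{eq:x}, we obtain
\[
\E\,x^\top Hx=\sqrt{3t}\;\E\bigl[(x\cdot\eta)\,(x\cdot g(\eta))\bigr]\le\sqrt{3t}\;V .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
By Lemma \ref{lem:sparse}, we have $V\ge1$ and $st\le\sum_i(d_i+1)=n+2m\le2V$.

(a) For every $t\ge1$, Propositions \ref{prop:risk} and \ref{prop:overlap} give
\[
n^2J(G)\le(210+50\sqrt{3t}\,)V+10s^2\le300\sqrt t\,V+10s^2 .
\]
With $t=V^{2/5}$ we have $s\le2V^{3/5}$, so $n^2J(G)\le340\,V^{6/5}$. Since $V=n^2r$, this is the first bound. With $t=\Delta+1$ we have $s=0$, which gives the second. If $G$ is regular, then $n(1+\Delta/2)=n+m\le n^2r$. Hence $\Delta+1\le2nr$, and the second bound is at most $425\,n^{1/2}r^{3/2}$.

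(b) The first bound of Proposition \ref{prop:overlap} gives $n^2J(G)\le310\,tV+10s^2$. With $t=V^{1/3}$ we have $s\le2V^{2/3}$, so $n^2J(G)\le350\,V^{4/3}$.
\end{proof}

\end{document}
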